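\documentclass[12pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry, times, amsmath, amssymb, amsthm, enumerate}
\usepackage{sectsty}
\allsectionsfont{\centering\mdseries\scshape}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remarks}[definition]{Remarks}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem*{main_theorem}{Main Theorem}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}

\begin{document}

\title{One Shock Reaches All: A Short Proof of Uniqueness and Stability of Economic Equilibria under Monotonicity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of Bifulco, Gl\"uck, Krebs and Kukharskyy (2022). The theorem concerns a continuously differentiable map of the positive orthant that has a fixed point, commutes with a non-trivial scaling, and has an irreducible Jacobian whose signs are consistent with that scaling. It says that the fixed point is unique up to scale. If, at every point, the Jacobian also has a non-zero diagonal entry, then all fixed points are Lyapunov stable and every orbit converges to one of them. We derive the full statement from one elementary lemma on how a shock to a single variable spreads to the others. The proof quotes no earlier result and uses no eigenvalues, contraction principle or compactness argument.

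\bigskip
\noindent\textit{JEL codes:} C62, D50, F11\\
\textit{Keywords:} Uniqueness, stability, general equilibrium, order-preserving maps, networks
\end{abstract}

\section{Introduction}

What does a new tariff do to wages abroad? How far does the effect of a local productivity loss travel? Quantitative general equilibrium models answer such questions by solving a large system $x=F(x)$, often by iterating $F$ from an initial guess. The answer is informative only if a different guess would have led to the same equilibrium. \citet{BGKK} show that this is so, up to the choice of num\'eraire, whenever an equilibrium exists and $F$ satisfies the four conditions on scaling, signs, connectedness and self-interaction recalled in Section~\ref{sec:main}. These conditions are easy to check. The proof is more demanding. It combines Perron--Frobenius theory, a spectral theorem on dominated matrices, a Lipschitz estimate in a gauge norm, a quotient space, the principle of linearized stability, a connectedness argument and a Cauchy sequence argument.

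Our contribution is a proof of the same theorem that needs none of these. We measure each variable by its logarithmic deviation from a given equilibrium and reverse the sign of some of them. The map then preserves the componentwise order, and rescaling the equilibrium traces out a line of fixed points. The only lemma says that a positive shock to one variable is felt, $m$ periods later, by each variable that can be reached from it in $m$ steps. We apply it three times. (i) Applied to the direction of the line, it shows that no scaling exponent vanishes. (ii) Applied to the gap between a second equilibrium and the highest point of the line below it, it shows that this gap is zero. (iii) Applied to multiples of the unit vectors, it shows, given self-interaction, that a gap of a given size between an orbit and the line raises the orbit's lower bound by a fixed amount. Since that bound converges, the gap must close.

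\paragraph*{Related literature.}

The closest earlier work, apart from \citet{BGKK},\footnote{We refer throughout to the version of September 2022. \citet{CaoWang} cite a version of 2026, which we have not seen.} is in nonlinear Perron--Frobenius theory. Once the scaling exponents are known to be non-zero, a power transformation makes $F$ order-preserving and homogeneous of degree one. For such maps, an irreducible derivative at a positive eigenvector implies uniqueness, and a primitive one implies convergence of the normalized iterates. This is due to \citet[Theorem~2.5 and Corollary~2.5]{Nussbaum}; see also \citet[Sections~6.4 and~6.5]{LN}, \citet{AGN} and \citet[Theorem~6.1]{Lins}. Quoting these results gives a second route to the theorem, but leaves the work to their proofs. Those rest on Hilbert's projective metric, together with spectral properties of the derivative or with the structure of limit sets of non-expansive maps \citep[for the latter approach, see also][]{GTH}. We keep one idea from this theory, namely that the derivative at a single fixed point yields strict inequalities far from that point, and do without the rest.

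In economics, \citet{CaoWang} obtain up-to-scale uniqueness and convergence from a strict contraction in Hilbert's metric. Their condition need not hold in the present setting. It fails, for instance, for an irreducible stochastic matrix with positive diagonal that has two rows with disjoint supports.

The individual devices in our proof are classical. Following the smallest ratio between an orbit and a fixed point goes back to Markov's proof of the ergodic theorem for finite chains \citep[see][]{Seneta}. It is also the method of the literature on balanced growth \citep{SolowSamuelson, Morishima, Nikaido}, where strict monotonicity of the map or of an iterate is a hypothesis. Rescaling one equilibrium until it touches another is the textbook uniqueness argument under gross substitutes \citep[Proposition~17.F.3]{MWG}. Reversing signs to obtain an order-preserving map is standard in monotone dynamics \citep{Smith}, and lengthening a walk at a loop is the usual way of proving that a matrix is primitive. The logarithmic coordinates and the vector of absolute scaling exponents come from \citet{BGKK}. What we add is the arrangement. One lemma serves all three purposes above, and a comparison with finitely many fixed test vectors replaces the study of limit points. The limit of the orbit itself is obtained directly, without normalization.

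Section~\ref{sec:main} states the theorem and Section~\ref{sec:application} illustrates the network behind the proof in a trade model. The complete proof is in the appendix.

\section{Mathematical main result}
\label{sec:main}

Fix $N\ge1$, let $\bbR^N_{++}$ be the set of vectors in $\bbR^N$ with positive entries, and let $F:\bbR^N_{++}\to\bbR^N_{++}$ be continuously differentiable. An \emph{equilibrium} is a fixed point of $F$. It is \emph{Lyapunov stable} if, for each of its neighborhoods, all orbits that start sufficiently close to it remain in that neighborhood. We write $\partial_kF_j$ for $\partial F_j/\partial x_k$, and $c^ux=(c^{u_1}x_1,\dots,c^{u_N}x_N)$ for $c>0$ and $u\in\bbR^N$. The following notions are those of \citet[Definition~2.1]{BGKK}.

\begin{definition}
\label{def}
Let $u\in\bbR^N$.
\begin{enumerate}[(a)]
\item $F$ \emph{connects all variables} if $|DF(x)|$ is irreducible at every $x$. That is, the directed graph on $\{1,\dots,N\}$ with an edge from $k$ to $j$ whenever $\partial_kF_j(x)\neq0$ is strongly connected.
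\item $F$ \emph{exhibits self-interaction} if at every $x$ some diagonal entry $\partial_rF_r(x)$ is non-zero.
\item $F$ \emph{scales with exponent $u$} if $F(c^ux)=c^uF(x)$ for every $x$ and every $c>0$.
\item The \emph{monotonicity behavior of $F$ is consistent with $u$} if there are signs $s_1,\dots,s_N\in\{+1,-1\}$ such that $s_ju_j\ge0$ and $s_js_k\,\partial_kF_j(x)\ge0$ for all $j$, $k$ and $x$.\footnote{The sets $\zeta_+$ and $\zeta_-$ of the original formulation are $\{j:s_j=+1\}$ and $\{j:s_j=-1\}$.}
\end{enumerate}
\end{definition}

\begin{remarks}
\begin{enumerate}[(a)]
\item Individual entries of $u$ are allowed to be zero. That none is zero under the assumptions of the theorem is part of what we prove.
\item The graph in Definition~\ref{def}(a) and the index $r$ in Definition~\ref{def}(b) may depend on $x$. This causes no difficulty, because our proof uses both properties at one equilibrium only.
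\end{enumerate}
\end{remarks}

\begin{main_theorem}[\citealp{BGKK}]
Let $u\in\bbR^N\setminus\{0\}$. Suppose that $F$ has properties {\upshape(a)}, {\upshape(c)} and {\upshape(d)} of Definition~\ref{def} and possesses an equilibrium $x^*\in\bbR^N_{++}$.
\begin{enumerate}[\upshape(i)]
\item \emph{Up-to-scale uniqueness:} The set of equilibria is $\{c^ux^*:c>0\}$.
\item \emph{Lyapunov stability and attractivity:} If $F$ also has property {\upshape(b)}, then all equilibria are Lyapunov stable, and $F^n(x)$ converges to an equilibrium for each $x\in\bbR^N_{++}$.
\end{enumerate}
\end{main_theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\section{Application to a trade model}
\label{sec:application}

To see how a shock spreads in a concrete case, consider the one-sector model of \citet[Section~3.2]{BGKK}, with trade elasticity $\theta>0$ and labor shares $\gamma_j\in(0,1]$. The multilateral resistance terms $\Omega_i$ and $\bbP_i$ solve
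\[
\Omega_i=\sum_j K_{ij}\,\Omega_j^{p_j}\,\bbP_j^{q_j-1},
\qquad
\bbP_i=\sum_j K'_{ij}\,\Omega_j^{p_j-1}\,\bbP_j^{q_j},
\]
where $p_j=1/(1+\theta\gamma_j)\in(0,1)$ and $q_j=(1-\gamma_j)p_j\in[0,1)$. The non-negative matrices $K$ and $K'$ collect the constants of the model. Assume that both have positive diagonals and that $K$ is irreducible.

Since $(1+\theta)p_j-\theta q_j=1$, the right-hand side scales with exponent $1+\theta$ for each $\Omega_i$ and $-\theta$ for each $\bbP_i$. The ranges of $p_j$ and $q_j$ give property~(d), with sign $+1$ for $\Omega_i$ and $-1$ for $\bbP_i$. A shock passes from $\Omega_j$ to $\Omega_i$ whenever $K_{ij}>0$. Within each country, it passes from $\Omega_i$ to itself and in both directions between $\Omega_i$ and $\bbP_i$. Hence properties~(a) and~(b) hold, and we recover the conclusion of \citet{BGKK}: if an equilibrium exists, it is unique up to scale and iteration converges to an equilibrium.

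\section{Conclusion}

In suitable coordinates, the assumptions of \citet{BGKK} say that ordered states remain ordered, that there is a line of equilibria, and that a shock to any variable reaches all the others. These facts give uniqueness directly. Self-interaction lets the shock be felt everywhere at the same date, and this gives convergence.

\newpage
\appendix
\section*{Appendix}

Appendix~\ref{app:prep} changes coordinates and proves the lemma, and Appendix~\ref{app:proof} deduces the theorem. Throughout, $u\ne0$, $x^*$ is an equilibrium, and $F$ has properties (a), (c) and~(d). Inequalities between vectors are componentwise, and $e_k$ is the $k$-th unit vector.

\section{Order properties of the function $F$}
\label{app:prep}

\subsection{Signed logarithmic coordinates}

With the signs from property~(d), put
\[
z_j:=s_j\ln(x_j/x_j^*),\qquad v_j:=s_ju_j=|u_j|.
\]
The map $x\mapsto z$ is a diffeomorphism from $\bbR^N_{++}$ onto $\bbR^N$, so it preserves convergence and Lyapunov stability. Let $G:\bbR^N\to\bbR^N$ be the function $F$ in these coordinates, that is, $G_j(z)=s_j\ln\big(F_j(x)/x_j^*\big)$.

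The point $x^*$ becomes $0$, and the scaling $x\mapsto c^ux$ becomes the translation $z\mapsto z+(\ln c)v$. Hence, by~(c),
\begin{equation}
\label{eq:shift}
G(0)=0\qquad\text{and}\qquad G(z+tv)=G(z)+tv\quad\text{for all }z\in\bbR^N,\ t\in\bbR.
\end{equation}
In particular, every $tv$ is a fixed point of $G$; these points correspond to the vectors $c^ux^*$. By~(d),
\[
\partial_kG_j(z)=\frac{x_k}{F_j(x)}\,s_js_k\,\partial_kF_j(x)\ge0.
\]
So each $G_j$ is non-decreasing in each variable:
\begin{equation}
\label{eq:order}
z\le z'\quad\Longrightarrow\quad G(z)\le G(z').
\end{equation}
Both \eqref{eq:shift} and \eqref{eq:order} carry over to the iterates of $G$.

\subsection{The propagation of shocks}

Draw an edge $k\to j$ if $\partial_kG_j(0)>0$, or equivalently if $\partial_kF_j(x^*)\ne0$. By~(a), this graph is strongly connected.

\begin{lemma}
\label{lem}
Let $z\ge0$ and $z_k>0$. If there is a walk of length $m$ from $k$ to $j$, then the $j$-th entry of $G^m(z)$ is positive.
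\end{lemma}

\begin{proof}
By \eqref{eq:shift} and \eqref{eq:order}, $G$ maps non-negative vectors to non-negative vectors. So, by induction, it is enough to treat one edge $k\to j$. Since $G_j(0)=0$ and $\partial_kG_j(0)>0$, there is a $t\in(0,z_k]$ with $G_j(te_k)>0$. As $z\ge te_k$, it follows from \eqref{eq:order} that $G_j(z)>0$.
\end{proof}

\section{Proof of the mathematical main result}
\label{app:proof}

\begin{proof}[Proof of the main theorem]
(i) By Lemma~\ref{lem} and strong connectedness, \emph{a non-negative fixed point of $G$ is either zero or positive in every entry.} In particular, all entries of the fixed point $v\neq0$ are positive. For $z\in\bbR^N$ we can therefore define
\[
\alpha(z):=\min_j z_j/v_j,
\]
the largest number $t$ with $tv\le z$. If $z$ is a fixed point, then so is $z-\alpha(z)v$, by \eqref{eq:shift}. This vector is non-negative and has a zero entry, so it is zero. Thus the fixed points of $G$ are exactly the multiples of $v$.

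\medskip
(ii) \emph{Lyapunov stability.} The corners $av$ and $bv$ of a box $\{z:av\le z\le bv\}$ are fixed points, so $G$ maps the box into itself by \eqref{eq:order}. The boxes with $a=t-\varepsilon$ and $b=t+\varepsilon$ are arbitrarily small neighborhoods of $tv$. Hence every fixed point is Lyapunov stable.

\medskip
\emph{Attractivity.} By~(b), there is a loop $r\to r$. Any $k$ is joined to any $j$ by a walk of length exactly $m:=2N$: go from $k$ to $r$ and from $r$ to $j$ in fewer than $N$ steps each, and spend the remaining steps on the loop. By Lemma~\ref{lem}, all entries of $G^m(\delta e_k)$ are thus positive, and so
\[
\eta(\delta):=\min_k\,\alpha\big(G^m(\delta e_k)\big)>0\qquad\text{for every }\delta>0.
\]

Fix $z\in\bbR^N$, and put $z^n:=G^n(z)$ and $a_n:=\alpha(z^n)$. Since boxes are invariant, the sequence $(a_n)$ is non-decreasing and bounded. Let $a$ be its limit.

Fix $\delta>0$, and suppose that for some $n$ and $k$ the $k$-th entry of the non-negative vector $z^n-a_nv$ is at least $\delta$. Then $z^n\ge a_nv+\delta e_k$, and \eqref{eq:order} and \eqref{eq:shift} give
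\[
z^{n+m}\ \ge\ a_nv+G^m(\delta e_k)\ \ge\ \big(a_n+\eta(\delta)\big)v .
\]
That is, $a_{n+m}-a_n\ge\eta(\delta)$. Because $(a_n)$ converges, this can happen for only finitely many $n$. As $\delta$ was arbitrary, $z^n-a_nv\to0$, and so $z^n\to av$. In the original coordinates, $F^n(x)\to c^ux^*$ with $c=\exp(a)$.
\end{proof}

\end{document}
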